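# Federated Gradient Boosting Decision Trees with Optimal Similarity Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Weighted Gradient Boosting (WGB) method of Li, Wen, and He, one party grows a tree on its own $n$ instances, and fixed similarity weights transfer to these instances the gradients of the remaining $N-n$. For $d$ uniform features and random splits, the known bound on the error in the training objective is of order at least $(N-n)n^{-1/d}$. We show that no nonnegative weights can beat this order uniformly over trees, and we determine the best rate for weights of either sign. For fixed $d\ge2$, fixed tree depth $D\ge 2$ and $N\ge 2n$, the optimal error is
$$\frac Nn\exp\Big((1+o(1))\sqrt{(\min\{d,D\}-1)\ln n\,\ln\ln n}\Big).$$
The upper bound holds for all trees and all gradients at once, so it covers the learned tree in every boosting round. It is attained by an explicit hashing scheme that runs in nearly linear time. The lower bound holds for every choice of weights. With a fixed number of equally large parties, the error bound falls from order at least $n^{1-1/d}$ to $n^{o(1)}$.

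## 1 Introduction

Horizontal federated learning lets several parties fit one model when they hold different records with the same features and cannot pool them. For tabular records, the model is often an ensemble of gradient boosting decision trees (GBDTs) (Chen and Guestrin 2016).

Many federated GBDT protocols send histograms to a server that grows the trees (Ong et al. 2020). Walger et al. (2026) analyze the convergence of such a protocol as its quantile sketches become more accurate. The SimFL framework of Li, Wen, and He (2020) works differently. It matches every foreign instance, once, to a similar instance of the party that builds the tree. Gradients are added up along these matches, and an ordinary tree learner is run on the builder's data. Theorem 2 of that paper bounds the difference between this weighted objective and the objective on the pooled data. We know of no later improvement of the bound, which has two limitations.

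*Scope:* The split values are assumed to be random. A tree learner chooses them by looking at the gradients.

*Rate:* The bound is governed by the distance between matched instances, and $n$ points leave gaps of order $n^{-1/d}$ in the unit cube.

The same obstacle is familiar for matching estimators (Abadie and Imbens 2006), where corrections based on smoothness restore the relative error $n^{-1/2}$ (Holzmann and Meister 2024). Relative errors close to $1/n$ on axis-parallel boxes are known when a random sample is thinned to imitate a single target (Dwivedi et al. 2019; Smirnov and Vershynin 2025; Ezeunala, Jha, and Jiang 2026). Positive quadrature on random nodes also concerns a single target (Neumayer, Schäfer, and Ullrich 2026). In WGB, one linear map must serve every future gradient vector. This is a problem of linear recovery in $L_1$. General results on recovery in $L_2$ (Krieg and Ullrich 2021) do not reach the rate we need, because box indicators have $L_2$ approximation order only $n^{-1/2}$, up to logarithms.

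We keep the WGB objective and allow the similarity weights to be negative. First, we construct weights with relative error $n^{-1+o(1)}$, uniformly over trees and gradients (Theorem 2). Second, we show that negative weights are necessary for this (Theorem 3). Third, we prove that the remaining superpolylogarithmic factor is necessary too, with the same leading constant in the exponent (Theorem 4).

## 2 Preliminaries

**GBDTs.** Each instance $x$ has first and second order gradients $g_x$ and $h_x$. A boosting round seeks a tree $f$ that minimizes
$$\tilde{\mathcal L}(f)=\sum_x\big[g_xf(x)+\tfrac12h_xf(x)^2\big]+\Omega(f),$$
where $\Omega$ is a regularizer. Splits have the form $x_i<\theta$, and trees have depth at most $D\ge1$. Put $s=\min\{d,D\}$. A *box* is a product of intervals that restricts at most $s$ coordinates. Every leaf is a box.

**Grid hashing.** Features lie in $[0,1)^d$, with Lebesgue measure $\mu$. Fix an integer $p\ge2$. A *shape* is a vector $r\in\mathbb Z_{\ge0}^d$ with at most $s$ nonzero entries, and its *level* is $|r|=\sum_i r_i$. The hash function
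$$\mathcal F_r(x)=(\lfloor p^{r_1}x_1\rfloor,\dots,\lfloor p^{r_d}x_d\rfloor)$$
divides the cube into $p^{|r|}$ congruent *buckets*. Let $\mathcal R_\ell$ be the set of shapes of level at most $\ell$. We use the signed collision count
$$\Phi^{(\ell)}(x,y)=\sum_{r\in\mathcal R_\ell}c_r\,p^{|r|}\,\mathbf 1[\mathcal F_r(x)=\mathcal F_r(y)],\qquad c_r=\sum_{\substack{e\in\{0,1\}^d\\ r+e\in\mathcal R_\ell}}(-1)^{|e|}.\tag{1}$$
This is the kernel of the sparse grid projection of Smolyak (1963), in the combination form of Griebel, Schneider, and Zenger (1992).

## 3 Problem Statement

The parties hold $N$ instances in total. Fix the party that builds the current tree. Let $A$ be its set of $n$ instances, called *anchors*, and let $B$ be the set of $K=N-n$ foreign instances.

A *similarity matrix* $W\in\mathbb R^{B\times A}$ may depend on all feature vectors, but not on the gradients. It defines the weighted gradients
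$$G_a=g_a+\sum_{b\in B}W_{ba}g_b,\qquad H_a=h_a+\sum_{b\in B}W_{ba}h_b,$$
and the weighted objective
$$\tilde{\mathcal L}_w(f)=\sum_{a\in A}\big[G_af(a)+\tfrac12H_af(a)^2\big]+\Omega(f).$$
In SimFL, each row of $W$ consists of a single $1$ and zeros.

**Privacy model.** We use the model that Li, Wen, and He adapt from Du, Han, and Chen (2004). A protocol is secure against an honest-but-curious party if infinitely many inputs of the other parties give that party the same output.

**Problem definition.** We want $\varepsilon(f)=|\tilde{\mathcal L}_w(f)-\tilde{\mathcal L}(f)|$ to be small for all trees and gradients. Define
$$\sigma_b(f)=f(b)-\sum_{a\in A}W_{ba}f(a),\qquad \Delta(W)=\max_{R\text{ box}}\ \sum_{b\in B}|\sigma_b(\mathbf 1_R)|.$$
Then $\varepsilon(f)=|\sum_b[g_b\sigma_b(f)+\frac12h_b\sigma_b(f^2)]|$. Suppose $|g_b|\le g'$ and $|h_b|\le h'$, and that $f$ has $T_l$ leaves with weights at most $f'$ in absolute value. Summing over the leaves gives
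$$\varepsilon(f)\le T_l\,\Delta(W)\,\big(g'f'+\tfrac12h'f'^2\big).\tag{2}$$

Conversely, on the data, a box indicator is a signed sum of at most $2^s$ indicators of sets $\{x:x_i<\theta_i\text{ for }i\in J\}$ with $|J|\le s$. One such set $R$ therefore has $\sum_b|\sigma_b(\mathbf 1_R)|\ge2^{-s}\Delta(W)$. Take $g_b=g'\operatorname{sign}\sigma_b(\mathbf 1_R)$. Whatever the $h_b$ are, one of the two trees $f=\pm f'\mathbf 1_R$, of depth at most $s$, satisfies
$$\varepsilon(f)\ge2^{-s}\Delta(W)\,g'f'.\tag{3}$$
Such gradients occur in the first round of squared-loss boosting with suitable labels. For fixed depth, the problem is thus to minimize $\Delta(W)$.

## 4 The Signed WGB Framework

**An overview.** The other parties send sums of gradients over coarse buckets. The builder spreads these sums over its anchors. Since the anchors are unevenly placed, this leaves an error, which the builder corrects locally using finer and finer buckets. Residual correction on nested spaces is known from Monte Carlo approximation in $L_2$ (Wasilkowski and Woźniakowski 2007; Krieg 2019). Our schedule of resolutions is designed to control the error in $L_1$.

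### 4.1 The Preprocessing Stage

For $n\ge3$ and a failure probability $\delta\in(0,1)$, set
$$p=\lceil e^{\sqrt{\ln n}}\rceil,\qquad k=2(d+1)^{2s}\big(1+\sqrt{\ln n}\big)^{s-1},$$
$$t=1+\Big\lceil\sqrt{2\ln n/\ln(4k)}\Big\rceil,\qquad \tau=t+\lceil\log_2n\rceil,\qquad u=\ln(2nt/\delta).$$
For $1\le j\le t$, let $\ell_j$ be the largest integer with
$$p^{\ell_j}\le\frac{n}{3uk\,(4k)^{t-j+1}}.\tag{4}$$
For $j>t$, let $\ell_j=\ell_t$. If $\ell_1<0$, the sample is too small for the construction and we take $W=0$.

Otherwise, write $\Phi_j=\Phi^{(\ell_j)}$. Every party hashes its instances with the shapes that occur in $\Phi_1$. The builder also uses those in $\Phi_2,\dots,\Phi_t$. No hash values are exchanged.

### 4.2 The Training Stage

**Algorithm 1: Learning one tree**

1. For each bucket that occurs in $\Phi_1$, every other party sends the sum of $g_b$ over its instances in that bucket.
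2. From these sums the builder computes $z_a=\frac1n\sum_b\Phi_1(a,b)g_b$ and sets $G_a=g_a+z_a$, for all $a\in A$.
3. For $j=2,\dots,\tau$, the builder updates all anchors simultaneously by
$$z_a\leftarrow z_a-\frac1n\sum_{a'\in A}\Phi_j(a,a')z_{a'},$$
and then sets $G_a\leftarrow G_a+z_a$.
4. Steps 1–3 are also run with $h$ in place of $g$, which gives $H$.
5. The builder grows a tree on $A$ with $(G,H)$ and broadcasts it.

All updates are linear, with coefficients that depend only on the features. The algorithm therefore applies one similarity matrix $W$ in all rounds, without forming it.

## 5 Theoretical Analysis

### 5.1 Privacy Level Analysis

**Theorem 1.** *Suppose the tree learner reads features only by comparing them with a fixed finite set of split values. Then Signed WGB satisfies the privacy model.*

The proof is in Appendix A. As in SimFL, this guarantee is weak and does not exclude inference attacks.

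### 5.2 The Error of Signed Weighted Gradient Boosting

Throughout, let
$$\Lambda=\sqrt{(s-1)\ln n\,\ln\ln n}.$$

**Theorem 2.** *Suppose the anchors are i.i.d. uniform on $[0,1)^d$. Suppose the foreign feature vectors are independent, with possibly different densities bounded by $\kappa$. With probability at least $1-\delta$, the matrix of Section 4 satisfies*
$$\Delta(W)\le\Delta_0:=\kappa\,\frac Nn\,\ln\frac2\delta\;\exp\Big(\Lambda+C_0\,s\sqrt{\ln(d+1)\ln n}\Big),$$
*where $C_0$ is an absolute constant. On this event,*
$$\varepsilon(f)\le T_l\,\Delta_0\,\big(g'f'+\tfrac12h'f'^2\big)$$
*for all gradients and all trees of depth at most $D$ simultaneously.*

The proof is in Appendix B. Nothing is assumed about the labels, and one event covers all trees of this builder. In any family of trees with at most $T_l$ leaves and leaf weights bounded by $f'$, a minimizer of $\tilde{\mathcal L}_w$ is optimal for $\tilde{\mathcal L}$ up to twice the stated error. Individual $H_a$ may be negative, but their sum over any leaf is within $h'\Delta_0$ of the pooled sum. For fixed $D$, $\kappa$ and $\delta$, we have $\Delta_0=Nn^{-1+o(1)}$ even if $d$ grows like $n^{o(1)}$.

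For comparison, the bound of Li, Wen, and He for uniform features and random splits is
$$\Big(\big[1-(1-d_t/d_m)^D\big]K+\sqrt{\tfrac12K\ln(1/\delta)}\Big)\big(2g'f'+\tfrac12h'f'^2\big).$$
Here $d_t$ is the largest $\ell_1$ distance between matched instances, and $d_m\le d$ is the $\ell_1$ diameter of the data. The first factor is at least $Kd_t/d$, which has expectation at least $Kn^{-1/d}/(4e)$ by (12) in Appendix C. The next theorem shows that a better analysis of the original weights could not give Theorem 2.

**Theorem 3.** *Let $A$ be any set of $n$ anchors in the cube, and let the foreign feature vectors be uniform. Every rule that chooses a matrix $W$ with nonnegative entries has*
$$\mathbb E\,\Delta(W)\ge\tfrac1{33}\,K\,n^{-1/d}.$$

Our last theorem applies to weights of either sign.

**Theorem 4.** *Fix $d\ge2$, $D\ge2$ and $\zeta>0$, and let all feature vectors be i.i.d. uniform. With probability tending to $1$ as $n\to\infty$, uniformly in $K\ge1$, every real matrix $W$ satisfies*
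$$\Delta(W)\ge\frac Kn\,e^{(1-\zeta)\Lambda}.$$

The proofs are in Appendices C and D. By (3), both theorems give lower bounds on the error in the objective. For fixed $d,D\ge2$, uniform features and $N\ge2n$, Theorems 2 and 4 together show that, with probability tending to $1$,
$$\min_W\Delta(W)=\frac Nn\,e^{(1+o(1))\Lambda}.$$

Informally, the same balance appears in both proofs. A correction with $k$ hash tables can enlarge the $L_1$ mass by a factor of about $k$, so each stage uses buckets about $k$ times smaller than the previous one. Cancellation takes over when the product $k^t k^{t-1}\cdots k$ of the bucket occupancies reaches $n$. At that point $k^t\approx\exp\sqrt{2\ln n\ln k}$, and $\ln k\sim\frac{s-1}2\ln\ln n$.

### 5.3 Computation and Communication Efficiency

**Computation overhead.** By Lemma 1 below, each $\Phi_j$ involves at most $k$ shapes, so multiplication by it takes $O(kn)$ operations using bucket sums. Apart from adding up the messages, one tree requires $O(kN+kn\log n)$ extra arithmetic operations. For fixed $d$, the factor $k$ is polylogarithmic in $n$.

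**Communication overhead.** For each tree, each other party sends at most $2kp^{\ell_1}\le n(4k)^{-t}\le ne^{-\Lambda}$ numbers. In SimFL it sends two vectors of length $n$.

## 6 Conclusions

We have determined the optimal error of WGB with fixed similarity weights, up to a factor $e^{o(\Lambda)}$. Nonnegative weights suffer from the curse of dimensionality, while signed weights reach relative error $n^{-1+o(1)}$.

The improvement is asymptotic. The lower order factors are large, and we make no empirical claim. Like the original theorem, the upper bound assumes uniform features for the builder. The lower bounds concern worst-case gradients and fixed weights on the builder's instances. They do not restrict protocols that choose weights from the current gradients or grow trees directly from histograms.

## Appendix A: Proof of Theorem 1

Cut each axis at all split values and at all bucket boundaries used by any builder. This divides the cube into finitely many half-open cells, each with nonempty interior. Move another party's instance within its cell, keeping its label. Its hash values and its comparisons with split values do not change. By induction over the rounds, no gradient, message or tree changes either. There are infinitely many such moves. ∎

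## Appendix B: Proof of Theorem 2

Assume $\ell_1\ge0$ until the last step. By (4), the $\ell_j$ are nondecreasing and at most $\sqrt{\ln n}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu$. Let $Q_r$ be the operator that averages a function over each bucket of shape $r$.

**Lemma 1.** *Let $0\le\ell\le\sqrt{\ln n}$, and let $T=\sum_{r\in\mathcal R_\ell}c_rQ_r$ be the operator with kernel $\Phi^{(\ell)}$.*

*(a) $\sum_r|c_r|\le k$.*

*(b) $T$ is the orthogonal projection onto the span $V$ of the indicators of buckets of level at most $\ell$. Moreover, $\Phi^{(\ell)}(x,x)=\dim V\le kp^\ell$ for all $x$.*

*(c) For every box $R$ there is a union $U$ of at most $k(2p)^s$ buckets of level $\ell$ such that $|\mathbf 1_R-T\mathbf 1_R|\le2k\,\mathbf 1_U$ off the hyperplanes bounding $R$.*

*Proof.* (a) Only vectors $e$ with $|e|\le s$ contribute to $c_r$, so $|c_r|\le(d+1)^s$. Suppose $r$ has exactly $s$ nonzero entries and $|r|\le\ell-s$. Then the contributing $e$ are exactly those supported inside the support of $r$, so $c_r=0$. At most $s\binom ds\ell^{s-1}$ other shapes have $s$ nonzero entries, and at most $(1+d\ell)^{s-1}$ shapes have fewer. These counts total at most $2d^s(1+\ell)^{s-1}$, which proves (a).

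(b) In one variable, let $Z_i$ be averaging at scale $p^{-i}$ minus averaging at scale $p^{-(i-1)}$, and let $Z_0$ be averaging over $[0,1)$. The tensor products $Z_r=\bigotimes_iZ_{r_i}$ are mutually orthogonal projections. Expanding them gives $\sum_{r\in\mathcal R_\ell}Z_r=T$. The set $\mathcal R_\ell$ is closed downward and $Q_r=\sum_{r'\le r}Z_{r'}$, so the range of $T$ is $V$. The diagonal $\Phi^{(\ell)}(x,x)=\sum_rc_rp^{|r|}$ is constant. It therefore equals the trace of $T$, and it is at most $kp^\ell$ by (a).

(c) The difference is bounded by $1+k\le2k$, so it remains to locate its support. Let $J$ be a set of $s$ coordinates containing those that $R$ restricts. At a point $x$ off the bounding hyperplanes, $\mathbf 1_R(x)=\sum_rZ_r\mathbf 1_R(x)$. This sum has finitely many nonzero terms, all with $r$ supported in $J$.

If the difference is nonzero at $x$, then $Z_r\mathbf 1_R(x)\ne0$ for some such $r$ with $|r|\ge\ell+1$. Whenever $r_i\ge1$, the grid interval of length $p^{-(r_i-1)}$ containing $x_i$ must contain an endpoint of the $i$th side of $R$. Choose a shape $r'$ with $r'_i\le\max\{r_i-1,0\}$ and $|r'|=\max\{\ell+1-s,0\}$. Then $x$ lies in one of at most $2^s$ buckets of shape $r'$ determined by $R$. There are at most $(1+\ell)^{s-1}\le k$ choices of $r'$, and each of these buckets splits into at most $p^{s-1}$ buckets of level $\ell$. ∎

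Write $T_j$ and $V_j$ for the projection and the space at level $\ell_j$, and put $q_j=\dim V_j$. The spaces are nested, and $q_j\le n/4$ by (4). Let $\nu$ be the uniform probability measure on $A$. For bounded measurable $f$, define
$$\hat T_jf=\int\Phi_j(\cdot,y)f(y)\,d\nu(y),\qquad E_j=T_j-\hat T_j,\qquad \Pi_j=E_1E_2\cdots E_j,$$
with $\Pi_0=I$. Note that $E_j$ maps into $V_j$.

**Step 1: An identity for the error.** Given gradients $(g_b)$, set
$$\varphi_j(y)=\sum_bg_b\big(\Pi_{j-1}\Phi_j(\cdot,y)\big)(b).$$
Then $\varphi_j\in V_j$, and by linearity
$$\sum_bg_b(\Pi_{j-1}\hat T_jf)(b)=\int\varphi_jf\,d\nu,\qquad \sum_bg_b(\Pi_jf)(b)=\int\varphi_jf\,d(\mu-\nu).$$
Taking $f=\Phi_{j+1}(\cdot,y)$ in the second identity and using $V_j\subseteq V_{j+1}$ gives $\varphi_{j+1}=\varphi_j-\hat T_{j+1}\varphi_j$. Hence the $j$th vector in Algorithm 1 is $z_a=\varphi_j(a)/n$. Since the gradients are arbitrary, the first identity shows that
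$$\sum_aW_{ba}f(a)=\sum_{j=1}^\tau(\Pi_{j-1}\hat T_jf)(b).$$
Now $\Pi_{j-1}-\Pi_j=\Pi_{j-1}\hat T_j+\Pi_{j-1}(I-T_j)$. Summing over $j$ yields
$$\sigma_b(f)=\sum_{j=1}^{\tau}\big(\Pi_{j-1}(I-T_j)f\big)(b)+(\Pi_\tau f)(b).\tag{5}$$

**Step 2: The good event.** We use the following consequence of the matrix Chernoff bound (Tropp 2012, Theorem 1.1), as in Cohen, Davenport, and Leviatan (2013). Let $Y_1,\dots,Y_n\in\mathbb R^q$ be i.i.d., with $\mathbb E\,Y_iY_i^\top=I$ and $|Y_i|^2\le q$. Then, for $0<\eta\le1$,
$$\Pr\Big(\big\|\tfrac1n\textstyle\sum_iY_iY_i^\top-I\big\|>\eta\Big)\le2q\,e^{-\eta^2n/(3q)}.$$

Apply this to an orthonormal basis of $V_j$ evaluated at the anchors, with $\eta_j=(4k)^{-(t-j+1)/2}$. Lemma 1(b) supplies the norm condition, and (4) gives $\eta_j^2n/(3q_j)\ge u$. Except with probability $\delta/4$, we obtain
$$\Big|\int vw\,d(\mu-\nu)\Big|\le\eta_j\|v\|_2\|w\|_2\qquad(v,w\in V_j,\ 1\le j\le t).\tag{6}$$
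In particular, $\nu(S)\le\frac32\mu(S)$ for every bucket $S$ of level at most $\ell_t$.

Each level up to $\ell_1$ has at most $k/2$ shapes, so there are at most $kp^{\ell_1}\le n$ buckets of level at most $\ell_1$. For each such bucket $S$, we have $\mathbb E|B\cap S|\le\kappa N\mu(S)$ and $\kappa N\mu(S)\ge3u$. By the scalar Chernoff bound, except with probability $ne^{-u}\le\delta/4$, all of them satisfy
$$|B\cap S|\le2\kappa N\mu(S).\tag{7}$$
Assume (6) and (7). The rest of the proof is deterministic.

**Step 3: Three norm estimates.** For $v\in V_1$, write $v=T_1v=\sum_rc_rQ_rv$. Then (7) gives
$$\sum_b|v(b)|\le2\kappa Nk\,\|v\|_1.\tag{8}$$

Put $\|f\|_*=\max\{\int|f|\,d\mu,\int|f|\,d\nu\}$. By (1) and Lemma 1(a), the integral of $|\Phi_j(\cdot,y)|$ against either $\mu$ or $\nu$ is at most $3k/2$. Thus $\|E_jf\|_*\le3k\|f\|_*$, and
$$\|\Pi_jf\|_1\le(4k)^j\|f\|_*.\tag{9}$$

After $t$ stages there is a much better estimate. Since $\|\Phi_t(\cdot,y)\|_2^2=q_t$, we have
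$$\|E_tf\|_2\le2\sqrt{q_t}\,\|f\|_*\le\sqrt n\,\|f\|_*.$$
For $w\in V_i$, we have $\langle E_iv,w\rangle=\int vw\,d(\mu-\nu)$. By (6), the $L_2$ operator norm of $E_i$ on $V_{i+1}$ is at most $\eta_{i+1}$ for $i<t$, and that of $E_t$ on $V_t$ is at most $1/2$. The choice of $t$ gives
$$\prod_{i=1}^{t-1}\eta_{i+1}=(4k)^{-t(t-1)/4}\le n^{-1/2}.$$
Therefore
$$\|\Pi_jf\|_1\le\|\Pi_jf\|_2\le2^{t-j}\|f\|_*\qquad(j\ge t).\tag{10}$$

**Step 4: Summation.** Fix a box $R$. Move its endpoints slightly, without changing which instances it contains, so that no instance lies on a bounding hyperplane. Let
$$e_j=(I-T_j)\mathbf 1_R,\qquad \xi=9uk^3(2p)^{s+1}(4k)^t/n.$$
Lemma 1(c) and the maximality of $\ell_j$ in (4) give
$$\|e_j\|_*\le3k^2(2p)^sp^{-\ell_j}\le\xi\,(4k)^{1-j}\qquad(j\le t).$$
Take $f=\mathbf 1_R$ in (5), and sum the absolute value of each term over $b$.

- The term $j=1$ contributes at most $2\kappa N\xi$, by Lemma 1(c) and (7).
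- Each term with $2\le j\le t$ contributes at most $2\kappa Nk\xi$, by (8) and (9).
- The terms with $j>t$ have $e_j=e_t$. Together they contribute at most $4\kappa Nk\xi$, by (8) and (10).
- The remainder $\Pi_\tau\mathbf 1_R$ contributes at most $2\kappa Nk/n\le2\kappa Nk\xi$, by (8) and (10).

Hence
$$\Delta(W)\le18\,\kappa\,\frac Nn\,(t+3)\,u\,k^4(2p)^{s+1}(4k)^t.\tag{11}$$
If $\ell_1<0$, then $n<3uk(4k)^t$ and $\Delta(0)\le N$, so (11) still holds.

It remains to simplify (11). We have
$$(4k)^t\le(4k)^2e^{\sqrt{2\ln n\ln(4k)}},\qquad \ln(4k)\le\tfrac{s-1}2\ln\ln n+O(s\ln(d+1)).$$
If $d+1\le n$, the logarithms of $k$, $(2p)^{s+1}$, $t+3$ and $u/\ln(2/\delta)$ are all $O(s\sqrt{\ln(d+1)\ln n})$. So (11) gives $\Delta(W)\le\Delta_0$. If $d+1>n$, then $W=0$, and $\Delta_0\ge N$ for a suitable $C_0$. The bound on $\varepsilon(f)$ follows from (2). ∎

## Appendix C: Proof of Theorem 3

Let $\alpha_b=\min_a\|b-a\|_1/d\le1$. An $\ell_1$ ball of radius $dz$ has volume $(2dz)^d/d!\le(2ez)^d$, so $\Pr(\alpha_b\le z)\le n(2ez)^d$. Integrating $\Pr(\alpha_b>z)$ up to $z=n^{-1/d}/(2e)$ gives
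$$\mathbb E\,\alpha_b\ge\frac d{d+1}\cdot\frac{n^{-1/d}}{2e}\ge\frac{n^{-1/d}}{4e}.\tag{12}$$

Let $\omega_b=\sum_aW_{ba}$. Taking the whole cube as the box shows that $\sum_b|1-\omega_b|\le\Delta(W)$.

For $R=\{x_i<\theta\}$, the quantity $|\sigma_b(\mathbf 1_R)|+|\sigma_b(\mathbf 1_{R^c})|$ is at least the weight that row $b$ places on the side not containing $b$. For uniform $i$ and $\theta$, the split separates $a$ from $b$ with probability $\|a-b\|_1/d$. As $W\ge0$, averaging over the split gives $\sum_b\omega_b\alpha_b\le2\Delta(W)$.

Together these bounds give $\sum_b\alpha_b\le3\Delta(W)$. The theorem follows from (12), since $12e<33$. ∎

## Appendix D: Proof of Theorem 4

For most $b\in B$, we construct a linear combination $F_b$ of box indicators that vanishes on $A$ and has $F_b(b)\ge1/2$. Then $\sigma_b(F_b)\ge1/2$ for every $W$. The main task is to keep the coefficients small, with bounds that do not depend on $b$.

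The parameters in this appendix are chosen afresh, and $n$ is large. Only the first $s\ge2$ coordinates are used. Almost surely all instances have distinct first coordinates, so on the data each singleton $\{a\}$ agrees with a box.

**Step 1: Tables and slabs.** Put $\eta=\min\{\zeta/4,1/10\}$ and $C=\lceil1/\eta\rceil$, and let
$$\beta=\lceil5\Lambda\rceil,\qquad v=\Big\lfloor\frac{\eta\log_2n}{s\beta}\Big\rfloor,\qquad k=v^{s-1},\qquad t=\Big\lfloor\frac{(1-3\eta)\Lambda}{\ln k}\Big\rfloor.$$
Then $\ln k\sim\frac{s-1}2\ln\ln n$, and
$$t=O\Big(\frac\Lambda{\ln\ln n}\Big),\qquad k^t=e^{(1-3\eta-o(1))\Lambda},\qquad \frac{t^2\ln k}2=\big((1-3\eta)^2+o(1)\big)\ln n.\tag{13}$$
For $1\le j\le t$, let $\ell_j=\lfloor\log_2(nk^{j-t})\rfloor$ and $m_j=n2^{-\ell_j}$. Thus $k^{t-j}\le m_j<2k^{t-j}$.

For each stage $j$ and each *direction* $c\in\{1,2\}$, define $k$ *tables* as follows. Choose $r_i\in\{0,\beta,\dots,(v-1)\beta\}$ for every $i\le s$ with $i\ne c$, and put $r_c=\ell_j-\sum_{i\ne c}r_i$. The table is the partition of the cube into dyadic *cells* with side $2^{-r_i}$ in each coordinate $i\le s$. Every cell is a box of volume $m_j/n$, and $\sum_{i\ne c}r_i\le\eta\log_2n$.

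A *slab* of direction $c$ restricts coordinate $c$ to a dyadic interval of length $2^{-\lceil(1-2\eta)\log_2n\rceil}$. There are at most $4n$ slabs. Two facts follow from the side lengths.

- A cell lies inside one slab of its own direction, because $r_c\ge(1-\eta)\log_2n-O(\Lambda)$.
- A slab of the other direction covers at most a fraction $n^{-1+3\eta}$ of the cell, because the cell's side in that coordinate is at least $n^{-\eta}$.

**Step 2: Crowded cells and twins are rare.** Call a point set *sparse* if, for every $j$, each stage $j$ cell contains at most $m_j\ln^2n$ of its points. Subsets of sparse sets are sparse. There are at most $2tkn$ cells, and $A$ violates the condition in a given cell with probability at most $(e/\ln^2n)^{\ln^2n}$. So $A$ is sparse with probability $1-o(1)$.

Two distinct points are *twins* if they share a cell in two different tables of the same stage and direction. The vectors $r$ of two such tables have equal sums and differ by multiples of $\beta$. Two of their cells therefore intersect in volume at most $2^{-\beta}m_j/n$. As $2^\beta\ge e^{3\Lambda}$ and $m_j\le2e^\Lambda$, a given instance has a twin in $A$ with probability at most
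$$4tk^2e^{-2\Lambda}=o(e^{-\Lambda}).$$
Call an anchor *bad* if it has a twin in $A$. By Markov's inequality, with probability $1-o(1)$ there are at most $ne^{-\Lambda}$ bad anchors.

**Step 3: Exploring from a foreign instance.** Fix $b$ and a finite set $A'$ not containing it. Start with $X_0=\{b\}$, and give $b$ direction $1$.

At stage $j=1,\dots,t$, every $x\in X_{j-1}$ *opens* the $k$ cells that contain it in the stage $j$ tables of its own direction. Form $X_j$ by adding to $X_{j-1}$ all points of $A'$ in these cells. A new point receives direction $2$ if it lies in a cell of direction $1$ opened at this stage, and direction $1$ otherwise. It keeps this direction from then on.

A point of $X_t$ *owns* the slab of its own direction that contains it. All cells opened by a point lie in the slab that it owns. Every point other than $b$ was discovered in a cell of the direction opposite to its own.

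**Lemma 2.** *Explore from a fixed $b$ with $A'=A$. The probability that $A$ is sparse and some slab is owned by at least $C$ anchors is at most $4/n$.*

*Proof.* If $A'$ is sparse, then $|X_j|\le|X_{j-1}|(1+km_j\ln^2n)$. The opened cells therefore have total volume at most
$$\frac tn\prod_{j=1}^t(1+km_j\ln^2n)\le\frac1n\exp\Big(\frac{t^2\ln k}2+O(t\ln\ln n)\Big)\le n^{-5\eta}.$$
The last inequality uses (13) and $(1-3\eta)^2<1-5\eta$.

For a slab $U$ and a sparse $A'$, let $\Gamma_U(A')$ be the part of $U$ covered by opened cells of the other direction. If $A'$ is not sparse, let $\Gamma_U(A')$ be empty. By Step 1, in both cases
$$\mu(\Gamma_U(A'))\le n^{-5\eta}\,n^{-1+3\eta}=n^{-1-2\eta}.$$

Suppose $A$ is sparse and the distinct anchors $a_1,\dots,a_C$ own $U$. List them in nondecreasing order of their discovery stage. None of $a_i,\dots,a_C$ opens a cell until after the stage at which $a_i$ is discovered. Deleting them thus changes no cell opened up to and including that stage. Hence
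$$a_i\in\Gamma_U\big(A\setminus\{a_i,\dots,a_C\}\big)\qquad(i=1,\dots,C).$$
For a fixed ordered tuple of anchor indices, integrate over $a_C$, then over $a_{C-1}$, and so on. These conditions have joint probability at most $n^{-(1+2\eta)C}$. A union bound over at most $n^C$ tuples and $4n$ slabs gives $4n^{1-2\eta C}\le4/n$. ∎

Call $b\in B$ *regular* if it has no twin in $A$ and, in the exploration from $b$, every slab has at most $C$ owners, counting $b$ itself. By Step 2 and Lemma 2, each $b$ is regular with probability $1-o(1)$. By Markov's inequality, at least $K/2$ foreign instances are regular with probability $1-o(1)$, uniformly in $K$. Assume this, together with the bound on the number of bad anchors.

**Step 4: The function $F_b$.** Fix a regular $b$, and let $X=A\cup\{b\}$. For $x\in X_{j-1}$, define $\psi_{j,x}$ as follows. If $x$ is a bad anchor, let $\psi_{j,x}=\mathbf 1_{\{x\}}$. Otherwise, let $\psi_{j,x}$ be the average of the indicators of the $k$ cells that $x$ opens at stage $j$.

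In both cases $\psi_{j,x}(x)=1$. For $y\in X\setminus\{x\}$, we have $0\le\psi_{j,x}(y)\le1/k$, since only bad anchors have twins in $X$. Moreover, this value is zero unless $y$ lies in the slab owned by $x$.

Define residuals on $X$ by $\rho_0=\mathbf 1_{\{b\}}$ and
$$\rho_j=\rho_{j-1}-\sum_{x\in X_{j-1}}\rho_{j-1}(x)\,\psi_{j,x}.$$
By induction, $\rho_j$ is supported in $X_j$, and
$$\rho_j(y)=-\sum_{x\in X_{j-1}\setminus\{y\}}\rho_{j-1}(x)\,\psi_{j,x}(y).$$
The point $y$ lies in two slabs, so at most $2C$ terms are nonzero. With $\theta=2C/k\le1/2$, it follows that
$$\max_{y\in X}|\rho_j(y)|\le\theta^j.\tag{14}$$

Now set
$$F_b=\sum_{j=1}^t\sum_{x\in X_{j-1}}\rho_{j-1}(x)\,\psi_{j,x}+\sum_{a\in A}\rho_t(a)\,\mathbf 1_{\{a\}}.$$
On $X$, the double sum telescopes to $\rho_0-\rho_t$. So $F_b$ vanishes on $A$, and $F_b(b)=1-\rho_t(b)\ge1/2$.

**Step 5: Summing the coefficients.** Expand $F_b$ in singletons and cells, listing cells separately for each stage, direction and table. Since at most $C$ points open any given cell, (14) gives the following bounds on the absolute values of the coefficients:

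- $C\theta^{j-1}/k\le\theta^j$ for a stage $j$ cell;
- $\sum_{j=0}^t\theta^j\le2$ for the singleton of a bad anchor;
- $\theta^t$ for the singleton of any other anchor.

These bounds do not depend on $b$. Stage $j$ has $2k\cdot2^{\ell_j}\le2kn\,k^{j-t}$ cells. By (13), the sum $Y$ of all the bounds satisfies
$$Y\le n(2kt+1)(2C)^tk^{-t}+2ne^{-\Lambda}\le n\,e^{-(1-3\eta-o(1))\Lambda}.$$

Finally, let $W$ be any real matrix. Each cell or singleton $S$ has $\sum_b|\sigma_b(\mathbf 1_S)|\le\Delta(W)$. Therefore
$$\frac K4\le\sum_{b\text{ regular}}\sigma_b(F_b)\le Y\,\Delta(W).$$
Since $3\eta<\zeta$, this gives $\Delta(W)\ge(K/n)\,e^{(1-\zeta)\Lambda}$ for large $n$. ∎
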